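# The irreducible error of Cluster BP

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the error of *Cluster BP* can be made small by enlarging the clusters. For ferromagnetic Ising models of bounded degree, we show that at every temperature the free energy error per variable is small exactly when few short cycles of the model wind around the cluster graph. We then show that such cycles can be unavoidable. For every $\varepsilon>0$ there are models on arbitrarily many variables $n$ for which no cluster graph with clusters of size up to $cn$ removes more than a fraction $\varepsilon$ of the error of loopy BP. On the same models, a Kikuchi approximation with clusters of size four removes all but a fraction $\varepsilon$.

## 1 Introduction

In this paper, we study what *Cluster BP* can achieve when we are free to choose its cluster graph. With the smallest clusters it is loopy BP (belief propagation), and on a junction tree it is exact. One would hope that, between these extremes, any prescribed accuracy per variable is reached with clusters whose size does not depend on the size of the model.

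Yedidia et al. identified the fixed points of loopy BP with stationary points of the Bethe approximation, and devised GBP (generalized BP) for Kikuchi approximations [22]. Aji and McEliece kept the simple update rule of BP and ran it on *junction graphs* [1]. Sato introduced *cluster graphs*, whose tree condition ensures that this rule, Cluster BP, computes a generalized Kikuchi approximation [18]. He observed that some sets of Kikuchi clusters have no cluster graph, and suggested a trade-off between simplicity and accuracy. His observation concerns a fixed set of clusters. It leaves open the possibility that whatever the tree condition costs can be recovered with larger clusters.

We show that it cannot always be recovered. We say that a cluster graph *misses* a cycle of the model if following the cycle takes us along a non-contractible walk in the cluster graph. For ferromagnetic Ising models of bounded degree we prove three results.

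- The free energy error per variable is small if and only if few short cycles are missed. Hence whether bounded clusters suffice on a class of graphs depends neither on the temperature nor on the field (Propositions 4.2 and 4.3).
- On the product of two $d$-regular graphs of large girth, the best cluster graphs with bounded clusters retain the fraction $(1-2/d)^2$ of the Bethe error in the limit of weak coupling (Proposition 5.1).
- There are graphs on which the error per variable stays bounded away from zero, at each temperature, until the clusters have linear size. At weak coupling almost all of the Bethe error remains, both in the free energy and in the pair marginals, although a Kikuchi approximation with clusters of size four removes almost all of it (Proposition 5.3).

The lower bounds hold for all junction graphs and all fixed points.

Below we first recall the free energy of a cluster graph and its description by covers. We next define missed cycles and relate them to the error. We then construct the graphs on which they cannot be avoided. Familiarity with the junction tree algorithm is assumed, and one proof uses elementary cohomology.

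## 2 Preliminaries

### 2.1 Free energy on a cluster graph

Let $\Lambda$ be a finite simple graph with $n$ nodes and degrees at most $\Delta$. We call its nodes *variables* and its links *bonds*, and reserve the words vertex and edge for cluster graphs. The Ising model on $\Lambda$ is

$$
p(x)=\frac1{Z(\Lambda)}\exp\Big(J\sum_{ij}x_ix_j+h\sum_i x_i\Big),\qquad x_i=\pm1,
$$

where $ij$ runs over the bonds, $J>0$ and $h\ge0$. The set $\mathbf P$ of potential clusters consists of the bonds and the singletons, with $\psi_{ij}=e^{Jx_ix_j}$ and $\psi_i=e^{hx_i}$. The singletons are kept in $\mathbf P$ also when $h=0$.

Consider a finite graph $\mathcal G$ without self-loops whose vertices and edges are labeled by sets of variables. Write $T_\alpha$ for the subgraph formed by the vertices and edges whose labels include $\alpha$. We call $\mathcal G$ a *junction graph* for $\Lambda$ if the following hold.

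- The label of an edge is included in the labels of both its ends.
- $T_i$ is a tree for every variable $i$.
- Every $\alpha\in\mathbf P$ is given a *home*, which is a vertex of $T_\alpha$.

The *width* of $\mathcal G$ is the largest size of a label.

In a cluster graph in the sense of [18], the labels come from a set $\mathbf U$, and $T_\beta$ is a tree for each $\beta\in\mathbf U$. Each $\alpha\in\mathbf P$ has a smallest superset $\beta\in\mathbf U$, so $T_\alpha=T_\beta$ is a tree as well. Thus every cluster graph is a junction graph, with any choice of homes.

*Beliefs* are distributions $b_v,b_e$ on the variables in the labels of the vertices $v$ and edges $e$, such that $b_e$ is a marginal of $b_v$ whenever $v$ is an end of $e$. With $S$ denoting entropy, their free energy is

$$
F_{\mathcal G}(b)=-\sum_{\alpha\in\mathbf P}\langle\ln\psi_\alpha\rangle_b-\sum_vS(b_v)+\sum_eS(b_e). \tag{1}
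$$

Each expectation is taken at the home of $\alpha$. For a cluster graph, (1) is the generalized Kikuchi approximation [18, equation (9)], because the tree $T_\alpha$ has one more vertex than it has edges.

Let $\phi_v$ be the product of the potentials whose home is $v$. The positive stationary points of (1) are the *fixed points* of Cluster BP [1, 18]. They have the form $b_v\propto\phi_v\prod_{e\ni v}m_{e\triangleright v}$, where for $e=uv$

$$
m_{e\triangleright v}\;\propto\sum_{x_{u\setminus e}}\phi_u\prod_{e'\ni u,\ e'\ne e}m_{e'\triangleright u}. \tag{2}
$$

We measure the errors of the free energy and of the pair marginals by

$$
\operatorname{err}(\mathcal G)\stackrel{\rm def}{=}\ln Z(\Lambda)-\ln Z_{\mathcal G},\qquad
D(b)\stackrel{\rm def}{=}\sum_{ij}\big|\langle x_ix_j\rangle_p-\langle x_ix_j\rangle_b\big|,
$$

where $\ln Z_{\mathcal G}=-\min_bF_{\mathcal G}(b)$.

For an example, partition the variables into blocks. Take a vertex for each block $B$. For each two blocks joined by a bond, take a vertex $B\cup B'$ and connect it to $B$ and $B'$ by edges labeled $B$ and $B'$. We call this cluster graph a *block graph*, and use the smallest possible clusters as homes. When the blocks are singletons we obtain the *Bethe graph* $\mathcal G_{\rm B}$, on which Cluster BP is loopy BP.

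### 2.2 Covers

An *$M$-cover* $\mathcal G'$ of $\mathcal G$ has $M$ vertices over each vertex of $\mathcal G$ and a perfect matching over each edge. It induces an $M$-cover $\Lambda'$ of $\Lambda$ as follows.

The preimage of $T_i$ consists of $M$ disjoint copies of $T_i$. These are the variables of $\Lambda'$ over $i$, and we label each vertex and edge of $\mathcal G'$ by the copies containing it. A vertex over the home of $ij$ lies in one copy of $T_i$ and one copy of $T_j$. We join these two variables by a bond having that vertex as its home. Homes of singletons are lifted likewise. Each copy of $T_i$ contains exactly one vertex over the home of $ij$, so $\Lambda'$ is an $M$-cover of $\Lambda$, and $\mathcal G'$ is a junction graph for it.

The next proposition combines Vontobel's formula [20] with Ruozzi's theorem [17]. For our models the latter says that $Z(\Lambda')\le Z(\Lambda)^M$ for every $M$-cover $\Lambda'$ of $\Lambda$.

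**Proposition 2.1**
*With $\mathbb E$ denoting the average over all $M$-covers of $\mathcal G$,*

$$
\ln Z_{\mathcal G}=\limsup_{M\to\infty}\frac1M\ln\mathbb E\,Z(\Lambda'). \tag{3}
$$

*Moreover every $M$-cover $\mathcal G'$ satisfies*

$$
M\ln Z_{\mathcal G}\le\ln Z_{\mathcal G'}\le\ln Z(\Lambda')\le M\ln Z(\Lambda). \tag{4}
$$

(Proof) A configuration of $\Lambda'$ is a choice of local configurations at the vertices of $\mathcal G'$ that agree along edges. Group these choices by their empirical distributions $b_v$ over the vertices $v$ of $\mathcal G$. A random matching pairs two sequences of type $b_e$ consistently with probability $\binom{M}{Mb_e}^{-1}$, the inverse of a multinomial coefficient. Hence

$$
\mathbb E\,Z(\Lambda')=\sum_b\frac{\prod_v\binom M{Mb_v}}{\prod_e\binom M{Mb_e}}\,e^{M\sum_\alpha\langle\ln\psi_\alpha\rangle_b}
=\sum_be^{-MF_{\mathcal G}(b)+O(\ln M)},
$$

where $b$ runs over the beliefs with denominator $M$. There are polynomially many of these, and rational beliefs are dense among all beliefs. This gives (3).

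Copying beliefs from $\mathcal G$ to $\mathcal G'$ multiplies the free energy by $M$, which gives the first inequality of (4). The second follows from (3) for $\mathcal G'$ and Ruozzi's theorem. The third is that theorem. Q.E.D.

In particular,

$$
0\le\operatorname{err}(\mathcal G')\le M\operatorname{err}(\mathcal G). \tag{5}
$$

Since $F_{\mathcal G}(b)+\ln Z(\Lambda)\ge\operatorname{err}(\mathcal G)$ for all $b$, a lower bound on $\operatorname{err}(\mathcal G)$ applies to whichever beliefs Cluster BP or Cluster CCCP [18] converges to.

## 3 Missed cycles

Let $i_1i_2\cdots i_\ell$ be a cycle of $\Lambda$, with indices read modulo $\ell$. For each $s$, take the path in $T_{i_s}$ from the home of $i_{s-1}i_s$ to the home of $i_si_{s+1}$. These $\ell$ paths form a closed walk in $\mathcal G$, the *trace* of the cycle. The cycle is *captured* if its trace is contractible, i.e. vanishes when backtracking steps are cancelled. Otherwise it is *missed*. We put

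$$
\mu_r(\mathcal G)\stackrel{\rm def}{=}\text{the number of missed cycles of length at most } r .
$$

A junction tree captures every cycle, and the Bethe graph misses every cycle. A block graph captures every cycle that meets at most two blocks.

Given a cover, follow a cycle once around, starting from some lift of one of its bonds. We call this lift of the cycle *closed* if it returns to the same bond, and *open* otherwise. By the construction of $\Lambda'$, it is closed if and only if the corresponding lift of the trace is closed. So all lifts of a captured cycle are closed.

A closed walk is *odd* if it uses some edge an odd number of times. Let $\omega_r(\mathcal G)$ count the cycles of length at most $r$ with odd trace. Double covers detect only these cycles, but a few further covers turn every missed cycle into one of them.

Put $\mathcal G^{(0)}=\mathcal G$. The vertices of $\mathcal G^{(j+1)}$ are the pairs $(v,\xi)$ of a vertex and a set of edges of $\mathcal G^{(j)}$. An edge $e=uv$ lifts to the edges joining $(u,\xi)$ to $(v,\xi\triangle\{e\})$. Thus a closed walk of $\mathcal G^{(j)}$ has only open lifts if it is odd, and only closed lifts otherwise. Let $M_j$ be the degree of $\mathcal G^{(j)}$ over $\mathcal G$.

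**Proposition 3.1**
*Let $r\ge3$ and $L=\lceil\log_2r\rceil$. A missed cycle of length at most $r$ has no closed lift at level $L$, and*

$$
\sum_{j=0}^{L-1}\frac{\omega_r(\mathcal G^{(j)})}{M_j}\ge\mu_r(\mathcal G). \tag{6}
$$

(Proof) Cancel the backtracking steps of the trace. What remains is a non-backtracking walk of positive length, made of at most $r$ simple paths.

Let $P,Q$ be two consecutive paths. If $PQ$ visits a vertex twice, the part between the visits is $P'Q'$, where $P'$ ends $P$ and $Q'$ begins $Q$. The simple paths $P'$ and $Q'$ have the same two ends. They have different edge sets, since the walk does not backtrack. So $P'Q'$ is odd, and its lifts to the next level are open. Therefore every lift of $PQ$ is a simple path.

The number of simple paths is thus halved, rounding up, at each level. At level $L$ every lift is a simple path of positive length, and hence is open.

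Now let $a_j$ be the fraction of the $M_j$ lifts of our cycle at level $j$ that are closed. Then $a_0=1$ and $a_L=0$, and $M_j(a_j-a_{j+1})$ of the lifts are cycles with odd trace. Summing over $j$ and over the missed cycles gives (6). Q.E.D.

## 4 The error of Cluster BP

In this section, we bound the error from both sides in terms of missed cycles. None of the constants depends on the junction graph or on its width.

### 4.1 Arbitrary temperatures

We begin with a quantitative form of Ruozzi's theorem for double covers.

**Proposition 4.1**
*There is $c_0=c_0(\Delta,r,J,h)>0$ with the following property. If $m$ cycles of length at most $r$ have open lifts in a double cover $\Lambda'$ of $\Lambda$, then $\ln Z(\Lambda')\le2\ln Z(\Lambda)-c_0m$.*

(Proof) Write $x_i,x_i'$ for the two spins over $i$. Put $s_{ij}=-1$ if the lifts of $ij$ join primed to unprimed spins, and $s_{ij}=1$ otherwise. A cycle has open lifts exactly when the product of its signs is $-1$.

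Let $W=\{i:x_i\ne x_i'\}$. The two lifts of a bond contribute $2Js_{ij}x_ix_j$ to the exponent if both ends are in $W$. They contribute $0$ if exactly one end is, and $2Jx_ix_j$ if neither is. The field cancels on $W$. Since the choice $s\equiv1$ gives $Z(\Lambda)^2$,

$$
\frac{Z(\Lambda')}{Z(\Lambda)^2}=\mathbb E\,\rho(W),\qquad
\rho(W)=\frac{\sum_{x_W}\exp\big(2J\sum_{ij\subseteq W}s_{ij}x_ix_j\big)}{\sum_{x_W}\exp\big(2J\sum_{ij\subseteq W}x_ix_j\big)},
$$

where now $x$ and $x'$ are independent samples from $p$.

With $\tau=\tanh2J$ we have

$$
\rho(W)=\sum_\gamma\tau^{|\gamma|}\prod_{ij\in\gamma}s_{ij}\Big/\sum_\gamma\tau^{|\gamma|},
$$

where $\gamma$ runs over the sets of bonds in $W$ with all degrees even. So $\rho(W)$ is a product of factors in $(0,1]$, one for each component of $W$. If a component is the variable set of one of our $m$ cycles, its factor is at most $1-\kappa$, where $\kappa=\tau^r2^{-\Delta r}$.

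For a cycle $C$, let $C^+$ consist of its variables and their neighbors. Choose greedily $m'\ge m/C_1$ of the $m$ cycles with pairwise disjoint sets $C^+$, where $C_1$ depends only on $\Delta$ and $r$. Given all other spins, a spin takes either value with probability at least $\delta_0=(1+e^{2\Delta J+2h})^{-1}$. Hence, given $x$ and $x'$ outside $C^+$, the event that $W\cap C^+$ is the variable set of $C$ has probability at least $\delta=\delta_0^{(\Delta+1)r}$. Conditioning for one cycle after another yields $\mathbb E\rho(W)\le(1-\kappa\delta)^{m'}$. Q.E.D.

**Proposition 4.2**
*For every $r\ge3$ there is $c_1=c_1(\Delta,r,J,h)>0$ such that every junction graph for $\Lambda$ satisfies*

$$
c_1\,\mu_r(\mathcal G)\;\le\;\operatorname{err}(\mathcal G)\;\le\;2J\,\mu_r(\mathcal G)+\frac{3n\ln r}{r}.
$$

(Proof) In a uniformly random double cover of $\mathcal G$, an odd walk has open lifts with probability $1/2$. So some double cover opens at least $\omega_r(\mathcal G)/2$ cycles of length at most $r$. By (4) and Proposition 4.1, $\operatorname{err}(\mathcal G)\ge c_0\omega_r(\mathcal G)/4$. Apply this to each $\mathcal G^{(j)}$ and use (5) and (6). We get $L\operatorname{err}(\mathcal G)\ge c_0\mu_r(\mathcal G)/4$, which is the lower bound.

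For the upper bound, delete one bond from each missed cycle of length at most $r$, keeping $\mathcal G$. A deletion changes each of $\ln Z(\Lambda)$ and $\ln Z_{\mathcal G}$ by at most $J$. We may therefore assume $\mu_r(\mathcal G)=0$. By (3), it suffices to show that every induced $M$-cover satisfies

$$
\ln Z(\Lambda)-\frac1M\ln Z(\Lambda')\le\frac{3n\ln r}r. \tag{7}
$$

Let $n_1$ be the number of bonds, and let $\partial W$ be the set of bonds leaving $W$. Then

$$
Z(\Lambda)=e^{Jn_1+hn}R_\Lambda(e^{-2h}),\qquad R_\Lambda(z)=\sum_Wz^{|W|}e^{-2J|\partial W|}.
$$

We claim that $\ln R_\Lambda$ and $M^{-1}\ln R_{\Lambda'}$ have the same Taylor coefficients up to order $r$. Give each variable its own indeterminate $z_i$. The coefficient in $\ln R_\Lambda$ of a monomial with support $W$ is found by setting $z_i=0$ outside $W$. It depends only on the subgraph induced on $W$ and on the degrees in $\Lambda$ of its variables. It vanishes if $W$ is disconnected, since the polynomial then factorizes.

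If $W$ is connected and $|W|\le r$, all its cycles are captured, so its preimage consists of $M$ disjoint copies of it. Every connected set of at most $r$ variables of $\Lambda'$ is such a copy. This proves the claim.

By the Lee–Yang theorem [11], all $n$ zeros of $R_\Lambda$ lie on the unit circle. So the $j$-th coefficient of $\ln R_\Lambda$ has modulus at most $n/j$, and the same holds for $M^{-1}\ln R_{\Lambda'}$. For $0<z\le z_0=r^{-1/r}$, the two functions differ by at most

$$
2n\sum_{j>r}\frac{z^j}j\le\frac{2n}{r}\cdot\frac{z^r}{\ln(1/z)}\le\frac{2n}{r\ln r}.
$$

On $[z_0,1]$ both functions increase, by at most $n\ln(1/z_0)=n\ln r/r$. This proves (7). Q.E.D.

Say that Cluster BP is *consistent* on a class of graphs at $(J,h)$ if for every $\varepsilon>0$ there is $k$ such that each graph of the class has a cluster graph of width at most $k$ with $\operatorname{err}(\mathcal G)\le\varepsilon n$.

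**Proposition 4.3**
*For a class of graphs of bounded degree, the following are equivalent.*

1. *Cluster BP is consistent at some $(J,h)$ with $J>0$.*
2. *Cluster BP is consistent at every $(J,h)$ with $J>0$.*
3. *For all $r$ and $\varepsilon>0$ there is $k$ such that each graph of the class has a cluster graph of width at most $k$ with $\mu_r(\mathcal G)\le\varepsilon n$.*

(Proof) The lower bound of Proposition 4.2 shows that 1 implies 3. To obtain 2 from 3, choose $r$ with $3\ln r/r\le\varepsilon/2$, and then cluster graphs with $\mu_r\le\varepsilon n/(4J)$. Finally 2 implies 1. Q.E.D.

Condition 3 holds when short cycles are rare, by using Bethe graphs. It also holds for boxes in $\mathbb Z^d$, and whenever deleting an arbitrarily small fraction of the bonds leaves bounded components, by using block graphs.

### 4.2 Weak coupling

At weak coupling we can identify the leading term of the error. Put $t=\tanh J$.

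**Proposition 4.4**
*Suppose $\Lambda$ has no triangle, $h=0$ and $\Delta t\le1/2$. For every junction graph $\mathcal G$ and every fixed point $b$ on it,*

$$
\operatorname{err}(\mathcal G)=\mu_4(\mathcal G)\,t^4+O(nt^5),\qquad D(b)=4\mu_4(\mathcal G)\,t^3+O(nt^4).
$$

*The implied constants depend only on $\Delta$.*

(Proof) Let $\Xi(\Lambda)=\sum_\gamma t^{|\gamma|}$, the sum being over the sets of bonds with all degrees even. Expanding $e^{Jx_ix_j}=\cosh J\,(1+tx_ix_j)$ gives, for a bond $ij$,

$$
\langle x_ix_j\rangle_p=\sum_\gamma t^{|\gamma|}\,\frac{\Xi(\Lambda-V(\gamma))}{\Xi(\Lambda)}.
$$

Here $\gamma$ runs over the connected sets of bonds whose variables of odd degree are $i$ and $j$, and $V(\gamma)$ is the variable set of $\gamma$.

Counting Euler trails shows that at most $\Delta^m$ of these sets have $m$ bonds. The same bound holds for connected even sets through a given variable. So each ratio lies between $1-|V(\gamma)|\sum_{m\ge4}(\Delta t)^m$ and $1$. If $\nu_{ij}$ is the number of 4-cycles through $ij$, we obtain

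$$
\langle x_ix_j\rangle_p=t+\nu_{ij}t^3+O(t^4). \tag{8}
$$

Sum over the $n_1$ bonds and integrate in $J$. With $\nu$ the total number of 4-cycles,

$$
\ln Z(\Lambda)=n\ln2+n_1\ln\cosh J+\nu t^4+O(nt^5). \tag{9}
$$

The 4-cycles of a cover are the closed lifts of the 4-cycles of $\Lambda$. Every induced $M$-cover therefore has at least $M(\nu-\mu_4)$ of them, and by Proposition 3.1 the one induced by $\mathcal G^{(2)}$ has exactly that many. Apply (9) to these covers. Then (3) bounds $\ln Z_{\mathcal G}$ from below and (4) bounds it from above, which proves the first formula.

For the second, we unwrap the fixed point as in [19]. The construction of Section 2.2 applies to the universal cover of $\mathcal G$, taken componentwise, and gives a cover $\tilde\Lambda$ of $\Lambda$. Fix a lift of $ij$. It lies in $\nu_{ij}-\mu_{ij}$ 4-cycles, where $\mu_{ij}$ counts the missed 4-cycles through $ij$.

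Take a finite subtree of the universal cover that contains the trees of all variables within distance $5$ of this bond. Multiply its potentials by the messages entering it, and normalize. By (2) and the junction tree algorithm, the resulting distribution gives our bond the correlation $\langle x_ix_j\rangle_b$.

The entering messages do not involve the variables within distance $5$. So, conditionally on the other spins, the variables within distance $4$ follow the Ising model with boundary spins at distance $5$. The influence of a spin on a neighbor is at most $t$. By Dobrushin's comparison theorem [7, Theorem 8.20], the boundary spins therefore affect the correlation by $O((\Delta t)^5)$.

We may thus replace our distribution by the Ising model on the ball of radius $5$ in $\tilde\Lambda$. Applying (8) to this ball gives

$$
\langle x_ix_j\rangle_b=t+(\nu_{ij}-\mu_{ij})t^3+O(t^4).
$$

Subtract this from (8) and sum the absolute values over the bonds. Q.E.D.

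## 5 Irreducible errors

We now give graphs on which many cycles are missed, however the clusters are chosen.

### 5.1 Products of two graphs

Let $X$ be a connected $d$-regular graph, $d\ge2$, with $n_0$ nodes and girth $g\ge5$. Let $\Lambda$ be the Cartesian product of $X$ with itself. It has $n=n_0^2$ variables, $dn$ bonds and no triangle. Its 4-cycles are the $d^2n/4$ *squares*, the products of two links of $X$.

**Proposition 5.1**
*Every junction graph for $\Lambda$ of width $k<g/d$ has*

$$
\mu_4\ge(d/2-1)^2n-1 .
$$

*For every positive integer $m\le n_0$ there is a cluster graph of width at most $2(dm)^2$ with $\mu_4\le(d/2-1+1/m)^2n$.*

(Proof) Let $Y$ be the subcomplex of the square complex $X\times X$ consisting of $\Lambda$ and the captured squares. We define a continuous map $f:Y\to\mathcal G$. Send each variable $i$ to a vertex $v_i$ of $T_i$. Send the bond $ij$ to the walk $w_{ij}$ that goes from $v_i$ to the home of $ij$ in $T_i$, and from there to $v_j$ in $T_j$.

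The boundary of a captured square is sent to a walk homotopic to its trace. This walk is contractible, and it contracts within its own image. So $f$ extends to $Y$ in such a way that each cell is sent into the union of the trees of its corners.

Cover $\mathcal G$ by two open sets: a union of disjoint small neighborhoods of the vertices, and the union of the open edges. Let $Y_1,Y_2$ be their preimages. A loop in $Y_1$ or $Y_2$ stays in cells having a corner in one fixed label. Its projection to either factor $X$ uses at most $kd<g$ links, and so is contractible. Hence every class of $H^1(X;\mathbb F_2)$, pulled back from either factor, vanishes on both $Y_1$ and $Y_2$.

As $Y=Y_1\cup Y_2$, the cup product of two such classes vanishes on $Y$. These products span $H^2(X\times X;\mathbb F_2)$ by the Künneth formula. The restriction to $H^2(Y;\mathbb F_2)$ is onto, because there are no 3-cells. Therefore $H^2(Y;\mathbb F_2)=0$, and the connected complex $Y$ has Euler characteristic at most $1$. It follows that at most $dn-n+1$ squares are captured, which is the first claim.

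For the second, root a spanning tree of $X$ at a leaf. Repeatedly cut off a smallest rooted subtree with at least $m$ nodes, and add what finally remains to the last part. This partitions $X$ into connected parts with between $m$ and $dm$ nodes. At most $(d/2-1+1/m)n_0$ links join different parts.

Take the block graph whose blocks are the products of two parts. A square meets at most two blocks, and so is captured, unless both of its links join different parts. Q.E.D.

Let the girth, and then the width, tend to infinity. By Proposition 4.4, the least error per variable becomes

$$
(d/2-1)^2\,t^4+O(t^5),
$$

against $(d/2)^2t^4+O(t^5)$ for loopy BP. The fraction that cannot be removed thus tends to $(1-2/d)^2$ as $t\to0$. It is $0$ for the square lattice, but $1/9$ for products of cubic graphs. By Proposition 4.3, Cluster BP is not consistent on the latter at any temperature.

### 5.2 Clusters of linear size

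The preceding argument stops when the width is comparable to the girth, which for $d\ge3$ is $O(\ln n)$. To reach linear width, we replace the product by a left-right Cayley complex [5, 16].

Let $\Gamma$ be a group of order $N$, and let $A=A^{-1}$ be a set of $d$ generators. Suppose that all adjacency eigenvalues of the Cayley graph, other than the largest, have modulus at most $\lambda d$. The variables of $\Lambda$ are the triples $(g,y,z)\in\Gamma\times\{0,1\}^2$. Its bonds are

$$
(g,0,z)\sim(ag,1,z)\quad\text{(horizontal)},\qquad(g,y,0)\sim(ga',y,1)\quad\text{(vertical)},
$$

for $a,a'\in A$. So $\Lambda$ is bipartite and $2d$-regular, and $n=4N$. Its *squares* are the $Nd^2$ cycles

$$
(g,0,0),\ (ag,1,0),\ (aga',1,1),\ (ga',0,1).
$$

Each bond lies in $d$ squares. Two bonds at the same variable lie in at most one square.

Let $W,W'\subseteq\Gamma$ have size at most $\lambda N$. By the expander mixing lemma, the number of pairs $(g,a)\in W\times A$ with $ag\in W'$ is at most

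$$
d|W||W'|/N+\lambda d\sqrt{|W||W'|}\le\lambda d(|W|+|W'|).
$$

The same holds with $ga$ in place of $ag$. This has two consequences.

**(E1)** A set of $m\le\lambda N$ variables spans at most $2\lambda dm$ bonds.

**(E2)** A set of $m\le\lambda N$ bonds contains at most $\lambda dm$ pairs that are opposite sides of a square.

For (E1), sum the bound over the four pairs of adjacent classes $(y,z)$. For (E2), note that horizontal bonds with generator $a$, starting at $(g,0,0)$ and $(g',0,1)$, are opposite exactly when $g'\in gA$. Sum the bound over $a$, and treat the vertical bonds likewise.

**Proposition 5.2**
*Let $0<\varepsilon<1$ and $\eta=\varepsilon/13$, and suppose $\sqrt\lambda<\eta^4/72$. A junction graph for $\Lambda$ of width $k\le\lambda N/(8d)$ captures fewer than $\varepsilon Nd^2$ squares.*

(Proof) Suppose that at least $\varepsilon Nd^2$ squares are captured.

*First we extract a well connected family of them.* At each variable we keep a partition of its $2d$ bonds into *fans*, starting with a single fan. Initially all captured squares *survive*. We apply the following operations for as long as possible.

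1. If a fan is a disjoint union of non-empty sets $Q_1,Q_2$, and fewer than $\eta|Q_1||Q_2|$ surviving squares have a bond in each, split it into $Q_1$ and $Q_2$ and discard those squares.
2. If a fan $Q$ has $1<|Q|<\eta d$, split it into singletons and discard the squares with two bonds in $Q$.

A pair of bonds at a variable is separated only once. So at each variable the first operation discards at most $2\eta d^2$ squares, and the second at most $\eta d^2$. The total is at most $12\eta Nd^2$, and some square survives.

At the end, the two bonds of a surviving square at any of its corners lie in the same fan. A bond in a fan of size greater than one lies in a surviving square, since operation 1 does not apply. Its fan at the other end then also has size greater than one.

The fans of size greater than one, with their bonds, therefore form a non-empty graph $\Lambda^*$ with all degrees at least $\eta d$. From now on we consider only these fans and bonds. A component with $m\le\lambda N$ fans would have at least $\eta dm/2$ bonds on at most $m$ variables. This contradicts (E1), because $\eta>4\lambda$. Hence

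$$
\text{every component of }\Lambda^*\text{ has more than }\lambda N\text{ fans.} \tag{10}
$$

*Secondly we show that small cocycles are boundaries of small sets.* A *cocycle* is a set $\varphi$ of bonds of $\Lambda^*$ that has an even number of bonds in each surviving square. We claim that a non-empty cocycle with $|\varphi|\le2dk$ contains more than half of some fan. Suppose it does not.

Let $d_i$ be the number of bonds of $\varphi$ at the variable $i$. Call a corner of a surviving square *mixed* if exactly one of its two bonds is in $\varphi$. Since neither operation applies, a fan $Q$ has at least

$$
\eta\,|Q\cap\varphi|\,|Q\setminus\varphi|\ge\eta^2d\,|Q\cap\varphi|/2
$$

mixed corners. So there are at least $\eta^2d\,d_i/2$ mixed corners at $i$.

Put $\theta=\sqrt\lambda$. Call $i$ *heavy* if $d_i\ge\theta d$, and *light* otherwise. The number of heavy variables is at most $2|\varphi|/(\theta d)$, and also at most $2|\varphi|\le\lambda N$. By (E1), they span at most $4\theta|\varphi|$ bonds.

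A square with a mixed corner has exactly two bonds in $\varphi$. Call it *typical* if these two meet at a heavy variable and their other ends are light. Every other square with a mixed corner is of one of three kinds.

- The two bonds are opposite. By (E2) there are at most $\lambda d|\varphi|$ such squares.
- They meet at a light variable. There are at most $\sum_{i\text{ light}}d_i^2/2\le\theta d|\varphi|$ such squares.
- One of them has two heavy ends. There are at most $4\theta d|\varphi|$ such squares.

Together these three kinds have at most $24\theta d|\varphi|$ mixed corners.

Let $\sigma=\sum_{i\text{ heavy}}d_i$. Typical squares have no mixed corner at a heavy variable. Hence $\eta^2d\sigma/2\le24\theta d|\varphi|$, that is, $\sigma\le48\theta|\varphi|/\eta^2$. There are at most $d\sigma/2$ typical squares, each with two mixed corners. Counting all mixed corners now gives

$$
\eta^2d|\varphi|\le24\theta d|\varphi|+d\sigma\le72\,\theta d|\varphi|/\eta^2 .
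$$

This contradicts $\theta<\eta^4/72$ and proves the claim.

The symmetric difference of a cocycle and a fan is a cocycle. By the claim, we can decrease $|\varphi|$ by such steps until $\varphi$ is empty. So every cocycle of size at most $2dk$ is the set of bonds leaving some set of at most $2dk$ fans.

*Thirdly we apply this to the edges of $\mathcal G$.* Replace each vertex of degree greater than three by a tree of vertices of degree three, with the same label on all its vertices and edges. This changes neither the width nor the captured cycles. Define $v_i$ and $w_{ij}$ as in the proof of Proposition 5.1.

For an edge $e$, let $\varphi_e$ be the set of bonds $ij$ of $\Lambda^*$ such that $w_{ij}$ uses $e$ an odd number of times. It is a cocycle, because surviving squares are captured. Each of its bonds has an end in the label of $e$, so $|\varphi_e|\le2dk$. Hence $\varphi_e$ is the set of bonds leaving a set $W_e$ of at most $2dk$ fans.

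Write $\partial e$ for the formal sum of the two ends of $e$. To a fan $Q$ at the variable $i$, associate the formal sum of vertices

$$
\zeta_Q=v_i+\sum_{e:\,Q\in W_e}\partial e\pmod 2 .
$$

It has an odd number of terms, so it is non-zero. If the bond $ij$ joins $Q$ to $Q'$, then

$$
\zeta_Q+\zeta_{Q'}=v_i+v_j+\sum_{e:\,ij\in\varphi_e}\partial e=0,
$$

since $w_{ij}$ runs from $v_i$ to $v_j$. Thus $\zeta_Q$ is constant on each component of $\Lambda^*$.

Fix a component and a vertex $v$ occurring in its sum. Every fan of the component either lies at a variable in the label of $v$, or belongs to $W_e$ for one of the at most three edges $e$ at $v$. The component therefore has at most $2dk+3\cdot2dk\le\lambda N$ fans, contradicting (10). Q.E.D.

For comparison, let $\mathbf U_\square$ be the cluster set consisting of the squares, the bonds and the singletons. Their overcounting numbers $a_\alpha$ are $1$, $1-d$ and $(d-1)^2$ respectively. The last is positive, so $\mathbf U_\square$ has no cluster graph [18, Proposition 3.2]. For $h=0$, its generalized Kikuchi approximation is

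$$
F_\square(b)=-J\sum_{ij}\langle x_ix_j\rangle_b-\sum_{\alpha\in\mathbf U_\square}a_\alpha S(b_\alpha).
$$

We can now state the main result.

**Proposition 5.3**
*For every $0<\varepsilon<1$ there are $\Delta$, $c>0$, $J_0>0$ and arbitrarily large $\Delta$-regular graphs $\Lambda$ with the following properties. Let $\mathcal G$ be any junction graph for $\Lambda$ of width at most $cn$.*

1. *For all $J>0$ and $h\ge0$ we have $\operatorname{err}(\mathcal G)\ge c'n$, where $c'>0$ depends only on $\varepsilon$, $J$ and $h$.*
2. *Let $h=0$ and $0<J\le J_0$. For all fixed points $b$ on $\mathcal G$ and $b^{\rm B}$ on $\mathcal G_{\rm B}$,*
$$
\operatorname{err}(\mathcal G)\ge(1-\varepsilon)\operatorname{err}(\mathcal G_{\rm B}),\qquad D(b)\ge(1-\varepsilon)D(b^{\rm B}).
$$
3. *For the same $h$ and $J$, the functional $F_\square$ has a stationary point $b^\square$ with*
$$
|F_\square(b^\square)+\ln Z(\Lambda)|\le\varepsilon\operatorname{err}(\mathcal G_{\rm B}),\qquad D(b^\square)\le\varepsilon D(b^{\rm B}).
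$$

(Proof) We use the Ramanujan graphs of [13]. Let $d-1$ be a prime congruent to $1$ modulo $4$. For infinitely many primes $q$, the group $\Gamma=\mathrm{PSL}_2(q)$ has a $d$-regular Cayley graph with $\lambda=2\sqrt{d-1}/d$, and the girth tends to infinity with $q$. Fix $d$ so large that Proposition 5.2 applies with $\varepsilon/3$ in place of $\varepsilon$. Put $\Delta=2d$ and $c=\lambda/(32d)$.

We check that almost all 4-cycles of $\Lambda$ are squares. When the girth exceeds $4$, each 4-cycle has two horizontal and two vertical bonds. Following it from a group element $g$ gives $ugw=g$, where $u$ and $w$ are products of two generators. If $u=1$, then $w=1$ and the cycle is a square. For fixed $u\ne1$ and $w$, the solutions $g$ form at most one coset of the centralizer of $u$, which has $O(q)$ elements.

So there are $O(d^4q)=o(N)$ other 4-cycles. For large $q$, the total number $\nu$ of 4-cycles satisfies $(1-\varepsilon/3)\nu\le Nd^2\le\nu$. Proposition 5.2 now gives

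$$
\mu_4(\mathcal G)\ge(1-2\varepsilon/3)\,\nu,\qquad\mu_4(\mathcal G_{\rm B})=\nu\ge nd^2/4 .
$$

Part 1 follows from Proposition 4.2. Part 2 follows from Proposition 4.4 when $J_0$ is small.

For part 3, give each square the Ising distribution with coupling $K$, each bond the Ising distribution with coupling

$$
K'=K+\operatorname{artanh}(\tanh^3K),
$$

and each singleton the uniform distribution. These beliefs are consistent. Along any consistent perturbation, the first variation of $F_\square$ is

$$
\big(dK+(1-d)K'-J\big)\sum_{ij}\delta\langle x_ix_j\rangle .
$$

They are therefore stationary if $dK+(1-d)K'=J$. For small $J$ this equation has a solution with $K=J+O(J^3)$ and $K'=J+dJ^3+O(J^5)$. Each bond then has correlation $\tanh K'=t+dt^3+O(t^5)$. Substituting the beliefs in $F_\square$ gives

$$
\begin{aligned}
-F_\square(b^\square)&=n\ln2+n_1\big(d\ln\cosh K+(1-d)\ln\cosh K'\big)+Nd^2\ln(1+\tanh^4K)\\
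&=n\ln2+n_1\ln\cosh J+Nd^2t^4+O(nt^6).
\end{aligned}
$$

In the last step, the terms linear in $K-J$ and $K'-J$ cancel.

By (9) and (8), the two errors of $b^\square$ are $(\nu-Nd^2)t^4+O(nt^5)$ and $4(\nu-Nd^2)t^3+O(nt^4)$. Those of loopy BP are $\nu t^4+O(nt^5)$ and $4\nu t^3+O(nt^4)$. Since $\nu-Nd^2\le\varepsilon\nu/3$, part 3 follows after decreasing $J_0$. Q.E.D.

The order of the width is best possible, because a single cluster of size $n$ is exact.

## 6 Related work and discussion

Enlarging the clusters is the means of improving accuracy in join-graph propagation [14] and in block BP [9], where its benefit is studied experimentally. The closest theoretical result we know is Sato's necessary condition on overcounting numbers [18], which excludes particular sets of clusters. Proposition 5.3 bounds the error of all cluster graphs of a given width at once. To our knowledge, it was not known that the optimal error can fail to tend to zero as the width grows.

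Ruozzi [17] determined the sign of the Bethe error for ferromagnets. Dembo and Montanari [3] proved that the error per variable vanishes on locally tree-like graphs at every temperature. Proposition 4.2 extends this conclusion, for bounded degrees, to arbitrary junction graphs, and supplies its converse. Double covers have been used by Vontobel [21] to study the size of the Bethe error, and conditioning on the set where two copies disagree is a classical device for correlation inequalities. The combination of the Lee–Yang theorem with local Taylor coefficients comes from approximate counting [12]. Loop series and cluster expansions [2, 15] correct BP on a given graph. Proposition 4.4 is a leading term of that kind, with a remainder that is uniform over all junction graphs.

Our geometric tools come from several sources. Decompositions modeled on a graph were related to covers by Diestel et al. [4]. The cup product argument in Proposition 5.1 is that of Lusternik and Schnirelmann. The constant $(d/2-1)^2$ is the second $\ell^2$-Betti number per node of a product of two regular trees, and such numbers obstruct treeability in Gaboriau's theory [6]. In Proposition 5.2, the first step is a standard expander decomposition. The second follows the method of locally minimal cochains [10] and its use for codes on square complexes [5, 16]. The third is a one-dimensional form of Gromov's filling argument [8]. The first step is what lets the other two apply when only a small fraction of the squares is captured.

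Our results have three limits. The factor $1-\varepsilon$ and the statements about marginals are proved only at weak coupling, and the factor requires large degree. The marginals are read from one cluster graph, so nothing is claimed about methods that choose a new graph for each query. Finally, we keep the singletons in $\mathbf P$. Without them, the definition in [18] admits graphs in which $T_i$ is not a tree. Such graphs can miscount the entropy even of independent variables, and we do not treat them.

## 7 Conclusion

We have shown that, for ferromagnetic Ising models of bounded degree, the error of Cluster BP is governed at every temperature by the short cycles that its cluster graph misses. On products of regular graphs of large girth, we have determined the leading term of the error that bounded clusters cannot remove. We have also constructed models on which Cluster BP needs clusters of linear size to improve appreciably on loopy BP, while a Kikuchi approximation does so with clusters of four variables.
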